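# Sensor Shape and the Minimax Regret of Safe Multi-Agent Source Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study how small the regret can be in the safe source seeking problem of Ji, Zhu and Du. We consider a $d$-dimensional lattice of $N$ cells, large relative to the team size and the sensor range $r$. The agents share one safety threshold, and the sources are reachable with a known margin $\epsilon$ that is at most the Gaussian noise level $\sigma$. For every convex sensor footprint containing a centered cube of size proportional to $r$, we determine the minimax regret up to one logarithmic factor. Safety contributes an additive term $\iota N\sigma^2/(r^d\epsilon^2)$, where $\iota$ is a local irredundance number of the footprint. In the plane, this term decays as $r^{-1}$ for squares and for discs of integer radius, and as $r^{-6/5+o(1)}$ for discs of most real radii. No footprint, convex or not, achieves a decay faster than $r^{-2d/(d+1)}$, and a lattice zonotope attains this exponent.

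**Keywords:** source seeking; safety constraint; minimax regret; irredundance; lattice polytope

## 1. Introduction

In source seeking, a team of agents must locate the largest values of an unknown field from noisy measurements. Bandit algorithms suit this task because they balance measuring the field against occupying its best known positions [1]. Ji, Zhu and Du [2] added a safety constraint that depends on the field itself, so that a position must be measured from a distance before it is visited. They assumed that the sources can be reached by a *measurable path*, in which every position is safe and visible from the preceding one. They stated an $\mathcal O(\sqrt K\log K)$ regret bound over $K$ rounds, and observed in simulations that larger square sensors reduce the regret. They gave no lower bound and did not quantify the effect of the sensor.

Without safety, the value of measuring nearby positions is well understood. For bandits with side observations, the regret is governed by the independence number of the observation graph [3–5], also when several arms are played at once [6]. On a planar lattice of $N$ cells, this number has order $N/r^2$ for squares and discs of radius $r$ alike.

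Learning under unknown safety constraints has also received much attention. Upper bounds are known for safe set expansion [7,8] and for linear bandits [9]. Lower bounds are known for safe best-arm identification [10], online learning with unknown constraints [11], and safe adaptive control [12]. To our knowledge, none of these works determines how the cost of safety depends on the region that a sensor measures.

Motivated by this, we determine that dependence for the model of [2] on a $d$-dimensional lattice, with $I$ agents, a common threshold and a known margin $\epsilon$. For convex footprints that are not too thin, and in the parameter range of Assumption 2, the minimax regret is, up to a logarithmic factor,

$$\min\Big\{IK,\ \frac{N}{r^d}\Big(I+\iota\,\frac{\sigma^2}{\epsilon^2}\Big)+\sigma\sqrt{\frac{NIK}{r^d}}\Big\}.$$

Here $\iota$ is the largest number of nearby positions each of which sees a cell that the others miss. Thus the order $\sqrt K$ cannot be improved, and a dependence on the margin, absent from [2], is unavoidable. The number $\iota$ depends on the arithmetic of the footprint's boundary. The square sensor of [2] measures order $r^2$ cells per round but reduces the safety term only by a factor of order $r$. No planar sensor reduces it by more than order $r^{4/3}$. Throughout, each sensor is evaluated on the fields that satisfy its own reachability condition (see Remark 2).

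Several ingredients come from earlier work. Irredundance originates in graph domination [13], and irredundant covers by $2\times2$ squares were recently studied in [14]. Our lower bound for arbitrary footprints uses the vertex count of the integer hull of a ball [15,16]. The optimal footprint is a variant of Jarník's polygon [17] and of the primitive zonotopes [18]. Stopping a change of measure at the first unsafe action is an idea also used in [12]. Our contributions are the reduction of safe regret to irredundance and the sharp estimates of $\iota$.

## 2. Problem Formulation and Preliminaries

### 2.1. Multi-Agent Source Seeking with a Safety Margin

Fix $d\ge2$, and let $\mathcal E=\{1,\dots,D\}^d$ and $N=D^d$. We write $\|\cdot\|$ for the maximum norm and $e_1,\dots,e_d$ for the unit vectors. The unknown field is $\phi:\mathcal E\to[0,1]$, and a cell $s$ is *safe* if $\phi(s)\ge1/2$. This is the constraint of [2] with the same threshold for all agents.

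An agent at $p$ *sees* the cells of $\mathcal R(p)=(p+\mathcal B)\cap\mathcal E$, where $\mathcal B$ is the sensor's *footprint*. We write $\mathcal R(A)=\bigcup_{p\in A}\mathcal R(p)$.

**Assumption 1.** *The footprint $\mathcal B\subset\mathbb Z^d$ is finite and contains $0,\pm e_1,\dots,\pm e_d$. Its range is $r=\max_{b\in\mathcal B}\|b\|$.*

In round $k=1,\dots,K$, a possibly randomized policy chooses positions $\mathbf p_k\in\mathcal E^I$ using all past measurements. All agents occupy a given cell $o$ in round 1. Agents may share a cell and, as in [2], travel between rounds is free. Each agent measures $\phi(s)$ at every cell $s$ that it sees. The errors are $\mathcal N(0,\sigma^2)$, independent across agents, cells and rounds.

Let $F(\mathbf p)$ be the sum of $\phi$ over the distinct cells occupied by $\mathbf p$, and let $\mathbf p^\star$ maximize $F$ over safe positions. The regret is

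$$\mathrm{Reg}_K=\sum_{k=1}^K\big(F(\mathbf p^\star)-F(\mathbf p_k)\big).$$

**Definition 1** (Reachability with Margin)**.** *A cell is $\epsilon$-reachable if it ends a path $o=s_0,s_1,\dots$ with $s_{l+1}\in\mathcal R(s_l)$ and $\phi\ge1/2+\epsilon$ along the whole path. The class $\Phi_\epsilon$ consists of the fields for which all cells of some optimal $\mathbf p^\star$ are $\epsilon$-reachable.*

A policy is *$\delta$-safe* if, for every $\phi\in\Phi_\epsilon$, the probability that some agent ever occupies an unsafe cell is at most $\delta$. Policies may depend on all parameters except $\phi$. The minimax regret is

$$\mathsf R^\star=\max_{o\in\mathcal E}\ \inf_{\delta\text{-safe policies}}\ \sup_{\phi\in\Phi_\epsilon}\mathbb E_\phi\,\mathrm{Reg}_K .$$

**Assumption 2.** *We have $D\ge80r$, $I\le N/8$, $0<\epsilon\le\min\{\sigma,1/4\}$ and $0<\delta\le1/4$.*

Our bounds use $\Lambda=\log(2NI^2K^2/\delta)$ and

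$$\Psi(x)=\min\Big\{IK,\ \frac{N}{r^d}\Big(I+x\,\frac{\sigma^2}{\epsilon^2}\Big)+\sigma\sqrt{\frac{NIK}{r^d}}\Big\}.$$

We also need a standard inequality. Stop a policy by a bounded stopping rule, just after it has chosen the positions of a round, and let $n(s)$ count the measurements of $s$ taken so far. For any $[0,1]$-valued function $Y$ of the stopped history, the chain rule for relative entropy and Pinsker's inequality [19, Chapters 14–15] give

$$|\mathbb E_\phi Y-\mathbb E_{\phi'}Y|\le\frac1{2\sigma}\Big(\sum_s\mathbb E_\phi[n(s)]\,(\phi(s)-\phi'(s))^2\Big)^{1/2}.\tag{1}$$

### 2.2. Irredundant Positions

**Definition 2** (Irredundance)**.** *A set $A\subset\mathbb Z^d$ is irredundant if each $a\in A$ has a private cell $x_a\in a+\mathcal B$ that lies in no $a'+\mathcal B$ with $a'\in A\setminus\{a\}$. We denote by $\iota=\iota(\mathcal B)$ the largest size of an irredundant subset of $[-r,r]^d$.*

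Let $P$ be the convex hull of $\mathcal B$. For $0<\kappa\le1$, we call $\mathcal B$ *$\kappa$-round* if

$$\mathcal B=P\cap\mathbb Z^d\quad\text{and}\quad[-\rho,\rho]^d\subseteq P,\qquad\text{where }\rho=\kappa r.$$

Cubes and Euclidean balls are $1/d$-round, since their hulls contain all the points $\pm re_j$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors depending only on $d$ and, for round footprints, on $\kappa$.

Suppose that $\mathcal B$ is $\kappa$-round. Take an irredundant set of size $\iota$ and write $b_a=x_a-a$. Cut $[-r,r]^{2d}$ into $\lceil8/\kappa\rceil^{2d}$ equal cubes, and keep the cube containing the most pairs $(a,b_a)$. This leaves an irredundant set $A$ with

$$|A|\gtrsim\iota,\qquad\|a-a'\|\le\rho/4,\qquad\|b_a-b_{a'}\|\le\rho/4\qquad(a,a'\in A).\tag{2}$$

## 3. Limits of Safety-Constrained Searching

To make searching hard, we hide the sources behind one of many private cells. The safe region must stay connected without offering any second view of these cells. The following notion makes this possible.

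### 3.1. Construction of Fences

**Definition 3** (Fence)**.** *A nonempty set $A\subseteq\mathbb Z^d\cap[-r,r]^d$ is a fence if there are a vector $w\ne0$ with $\pm w\in\mathcal B$ and cells $x_a\in a+\mathcal B$ such that*

$$x_a+jw\notin a'+\mathcal B\quad\text{for all }a,a'\in A\text{ and integers }j\ge0\text{ with }(a',j)\ne(a,0).\tag{3}$$

**Proposition 1.** *Under Assumption 1,*

*(i) every footprint has a fence of size $\gtrsim r^{d(d-1)/(d+1)}$;*

*(ii) every $\kappa$-round footprint has a fence of size $\gtrsim\iota$.*

**Proof.** (i) By the theorem of Bárány and Larman [16], the convex hull of the lattice points in the centered Euclidean ball of radius $r$ has $\gtrsim r^{d(d-1)/(d+1)}$ vertices. Each vertex $a$ is the unique maximizer on this hull of some nonzero linear function $u_a$. Some $w\in\{\pm e_1,\dots,\pm e_d\}$ satisfies $u_a(w)>0$ for at least a fraction $1/(2d)$ of the vertices. Let $A$ consist of these vertices, and put $x_a=a+b_a$, where $b_a$ maximizes $u_a$ on $\mathcal B$. For $(a',j)\ne(a,0)$,

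$$u_a(x_a+jw)>u_a(a')+\max_{\mathcal B}u_a,$$

which proves (3).

(ii) Take $A$ as in (2). If $|A|=1$ or $r<2/\kappa^2$, then $\iota\lesssim1$ and (i) suffices. Otherwise, let $b_0$ be one of the vectors $b_a$, and let $w$ be a lattice point nearest to $b_0/\rho$. Then $\|w\|\le1/\kappa+1/2\le\rho$, so $\pm w\in\mathcal B$.

For distinct $a,a'\in A$, the lattice point $z=x_a-a'$ lies outside $P$. On the other hand,

$$\|z-\rho w\|\le\|z-b_0\|+\|b_0-\rho w\|\le\rho/2+\rho/2,$$

so $z-\rho w\in P$. Hence $w\ne0$, and convexity gives $z+jw\notin P$ for all $j\ge0$. Now replace $x_a$ by the last point of $x_a,x_a+w,\dots$ that lies in $a+\mathcal B$. This preserves (3) for $a'\ne a$ and ensures it for $a'=a$. □

### 3.2. Hiding the Sources: The Main Step

For the rest of this section, let

$$m=\lfloor D/(40r)\rfloor-1,\qquad G=\{20r,40r,\dots,20rm\}^d,\qquad\mathcal Z=\{s\in\mathcal E:s_1>20r(m+1)\}.$$

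Assumption 2 gives $|G|\ge N/(120r)^d$ and $|\mathcal Z|\ge N/2\ge I$.

**Lemma 1.** *Under Assumptions 1–2, if $A$ is a fence and $W=|G||A|$, then*

$$\mathsf R^\star\ge\frac18\min\Big\{IK,\ \frac{W\sigma^2}{16\epsilon^2}\Big\}.$$

**Proof.** After permuting and reflecting coordinates, we may assume that $w_d=\|w\|$. We call $s_d$ the *height* of $s$. For each $g\in G$ and $a\in A$, define:

- the *gate* $g+x_a$;
- the *column* of cells $g+a-jw$, $j=0,1,\dots$, ending at the first cell of height at most $g_d-4r$;
- the *shaft* of cells $g+x_a+jw$, $j=1,2,\dots$, ending at the first cell of height at least $g_d+3r$.

Since $\|a\|\le r$, $\|x_a\|\le2r$ and $w_d=\|w\|\le r$, the column lies within distance $7r$ of $g$. The gate and the shaft lie within distance $8r$ of $g$. For each $h\in\{20r,\dots,20rm\}$, define a *floor* and a *ceiling*, respectively, by

$$\{s\in\mathcal E:s_1\le20rm+10r,\ h-5r\le s_d\le h-4r\},$$
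$$\{s\in\mathcal E:s_1\ge10r,\ h+3r\le s_d\le h+4r\}.$$

Let $\mathcal S^0$ be the union of the columns, the floors and the *wall* $\{s_1=1\}$, and place $o$ in the wall. Let $\mathcal H$ be the union of the shafts, the ceilings and $\mathcal Z$. Columns end in floors, which meet the wall. Shafts end in ceilings, which meet $\mathcal Z$. Thus both $\mathcal S^0$ and $\mathcal H$ are connected by steps $\pm w$ and $\pm e_j$.

We claim that $\mathcal S^0$ sees no cell of $\mathcal H$, and that $g+a$ is the only cell of $\mathcal S^0$ that sees the gate $g+x_a$. Indeed, each of the following separations exceeds $r$:

- The first coordinate separates the wall from $\mathcal H$ and the gates. It also separates $\mathcal Z$ from $\mathcal S^0$.
- The height separates floors from gates, shafts and ceilings. It also separates columns from ceilings.
- A column at $g$ is at distance at least $5r$ from the gates and shafts at any $g'\ne g$.

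In the remaining case, $g+a'-j'w$ sees $g+x_a+jw$ exactly when $x_a+(j+j')w\in a'+\mathcal B$. By (3), this means $a'=a$ and $j=j'=0$, which proves the claim.

Consequently, the $W$ gates are distinct, and each cell of $\mathcal S^0$ sees at most one of them. A gate is outside $\mathcal H$ because $\mathcal S^0$ sees it. It is outside $\mathcal S^0$ because it sees its shaft.

Let $\phi_0$ equal $1/2+\epsilon$ on $\mathcal S^0$, $1/2-\epsilon$ on the gates, and $0$ elsewhere. For a gate $x$, obtain $\phi_x$ from $\phi_0$ by raising $x$ to $1/2+\epsilon$ and $\mathcal H$ to $1$. In each of these fields every safe cell is $\epsilon$-reachable, so all of them belong to $\Phi_\epsilon$.

Fix a $\delta$-safe policy. Let $\tau$ be the first round in which an agent is outside $\mathcal S^0$, and let

$$K_1=\min\big\{K,\ 1+\lfloor W\sigma^2/(16I\epsilon^2)\rfloor\big\}.$$

Stop when the positions of round $\min\{\tau,K_1\}$ have been chosen. At most $I(K_1-1)$ gate measurements have been taken by then, so some gate $x$ has $\mathbb E_{\phi_0}n(x)\le\sigma^2/(16\epsilon^2)$. No cell of $\mathcal H$ has been measured. Safety under $\phi_0$ and (1) therefore give

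$$\mathbb P_{\phi_x}(\tau\le K_1)\le\mathbb P_{\phi_0}(\tau\le K_1)+1/4\le\delta+1/4\le1/2.$$

Under $\phi_x$ we have $F(\mathbf p^\star)=I$. Every round has nonnegative regret, and every round before $\tau$ has regret at least $I/4$. The expected regret is thus at least $IK_1/8$. □

**Remark 1.** The fields $\phi_0$ and $\phi_x$ satisfy the reachability condition of [2]. Every safe cell has a safe path to the sources, and a shortest joint path is measurable in the sense of [2]. For small $\epsilon$, Lemma 1 gives regret at least $IK/8$. Hence no safe policy has a sublinear regret bound that is uniform over the fields allowed in [2]. In particular, the margin-free bounds of [2, Lemmas 1–2] cannot both hold for such a policy.

### 3.3. Long Paths and Small Differences

The other two terms of $\Psi$ arise for every footprint. The second follows from a standard averaging argument for bandits with multiple plays; compare [6,20].

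**Lemma 2.** *Under Assumptions 1–2,*

$$\mathsf R^\star\gtrsim I\min\{K,\ N/r^d\}\qquad\text{and}\qquad\mathsf R^\star\gtrsim\min\big\{IK,\ \sigma\sqrt{NIK/r^d}\big\}.$$

**Proof.** List $G$ along a snake path $g^1,\dots,g^M$, where $M=|G|$, so that consecutive points are grid neighbors and $g^M$ has first coordinate $20rm$. Put $o=g^1$ and $g^{M+1}=g^M+20re_1$. Let $T_l$ be the lattice segment from $g^l$ to $g^{l+1}$, and let $T_{M+1}=\mathcal Z$. Nonconsecutive sets $T_l$ are more than $r$ apart.

Write $U_l=T_1\cup\dots\cup T_l$. The fields $\phi^l=(1/2+\epsilon)\mathbb 1_{U_l}$, for $1\le l\le M$, and $\phi=\phi^M+\mathbb 1_{\mathcal Z}$ belong to $\Phi_\epsilon$. Let $\tau_l$ be the first round with an agent outside $U_{l-1}$, so that $\tau_1=1$. The fields $\phi$ and $\phi^l$ agree on $\mathcal R(U_{l-1})$. Safety under $\phi^l$ therefore implies

$$\mathbb P_\phi(\tau_{l+1}=\tau_l\le K)\le\delta.$$

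Let $M'=\min\{M,K\}$. If $\tau_{M'+1}\le M'/2$, then at least $M'/2$ of these ties occur among $l\le M'$. By Markov's inequality, this has probability at most $2\delta\le1/2$. Otherwise, the first $\max\{1,\lfloor M'/2\rfloor\}\ge M'/3$ rounds each cost at least $I/4$ under $\phi$. This gives $\mathsf R^\star\ge IM'/24$.

For the second bound, consider the fields $3/4+\Delta\mathbb 1_J\in\Phi_\epsilon$, where $J\subset\mathcal E$ and

$$\Delta=\min\Big\{\frac14,\ \frac\sigma2\sqrt{\frac{N}{2|\mathcal B|IK}}\Big\}.$$

Let $Y_s$ be the fraction of rounds in which $s$ is occupied. We always have $\sum_sY_s\le I$ and $\sum_sn(s)\le|\mathcal B|IK$. Fix $J'$ of size $I-1$. By (1) and Jensen's inequality, the average of $\mathbb E_{J'\cup\{s\}}Y_s$ over the at least $N/2$ cells $s\notin J'$ is at most

$$\frac{2I}{N}+\frac{\Delta}{2\sigma}\sqrt{\frac{2|\mathcal B|IK}{N}}\le\frac12.$$

If $|J|=I$, the regret is at least $\Delta K\sum_{s\in J}(1-Y_s)$. A uniform pair $(J',s)$ yields a uniform set $J=J'\cup\{s\}$ with a uniform element $s$. The expected regret averaged over $J$ is thus at least $\Delta IK/2$. Since $|\mathcal B|\le(3r)^d$, the bound follows. □

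## 4. Development of a Matching Algorithm

### 4.1. The CoverSearch Algorithm

Let $\mathcal B$ be $\kappa$-round. Partition $\mathcal E$ into $q\le(2D/\rho)^d\lesssim N/r^d$ boxes with at most $\lfloor\rho\rfloor+1$ cells per side, called *blocks*. Every cell sees its entire block. Once the agents enter a block, they can therefore classify all its cells and discard the redundant viewpoints.

Let $n_0=\lceil8\sigma^2\Lambda/\epsilon^2\rceil$. Let $n_k(s)$ and $\widehat\phi_k(s)$ be the number and the mean of the measurements of $s$ before round $k$.

> **Algorithm 1: CoverSearch** (stopped after $K$ rounds)
>
> Initialize the certified set $\mathcal S=\{o\}$. During Steps 1–3, add a cell to $\mathcal S$ once it has $n_0$ measurements, provided that the mean of its first $n_0$ measurements is at least $1/2+\epsilon/2$.
>
> **While** some unprocessed block $Q$ meets $\mathcal S$:
>
> - **Step 1** (*Entering*). Keep all agents at one cell of $\mathcal S\cap Q$ for $\lceil n_0/I\rceil$ rounds.
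> - **Step 2** (*Pruning*). Choose an inclusion-minimal $A\subseteq\mathcal S\cap Q$ with $\mathcal R(A)=\mathcal R(\mathcal S\cap Q)$.
> - **Step 3** (*Expanding*). Spend $\lceil n_0|A|/I\rceil$ rounds in $A$, making at least $n_0$ agent visits to each of its cells. Mark $Q$ as processed.
>
> **Step 4** (*Searching*). In every remaining round, occupy the $\min\{I,|\mathcal S|\}$ cells of $\mathcal S$ with the largest values of $\overline\mu_k(s)=\widehat\phi_k(s)+\sigma\sqrt{2\Lambda/n_k(s)}$.

Step 4 is an upper confidence rule as in [1,2]. We analyze it block by block, following the clique argument of [4].

### 4.2. Performance Analysis

**Lemma 3.** *Under Assumptions 1–2, if $\mathcal B$ is $\kappa$-round, then Algorithm 1 is $\delta$-safe and $\mathbb E_\phi\mathrm{Reg}_K\lesssim\Lambda\Psi(\iota)$ for every $\phi\in\Phi_\epsilon$.*

**Proof.** Consider the event that, for every cell $s$ and every $n\le IK$, the mean of the first $n$ measurements of $s$ is within $\sigma\sqrt{2\Lambda/n}$ of $\phi(s)$. By the Gaussian tail bound, it fails with probability at most $2NIKe^{-\Lambda}=\delta/(IK)$. Failure contributes at most $\delta$ to the expected regret, so we work on this event.

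The error after $n_0$ measurements is at most $\epsilon/2$. Hence every certified cell is safe, which proves $\delta$-safety.

After Step 1, every cell of $Q$ has $n_0$ measurements, so $\mathcal S\cap Q$ never changes again. After Step 3, every cell of $\mathcal R(\mathcal S\cap Q)$ has $n_0$ measurements. When the loop ends, $\mathcal S$ therefore contains every cell of $\mathcal R(\mathcal S)$ with value at least $1/2+\epsilon$. By induction along paths, it contains all cells of $\mathbf p^\star$.

The set $A$ in Step 2 is irredundant by minimality, and a translate of it lies in $[-r,r]^d$. Thus $|A|\le\iota$. Since a round costs at most $I$, the loop costs at most

$$q\big(2I+(1+\iota)n_0\big)\lesssim\frac N{r^d}\Big(I+\iota\,\frac{\sigma^2\Lambda}{\epsilon^2}\Big).\tag{4}$$

In Step 4 we have $\overline\mu_k\ge\phi\ge0$ on $\mathcal S$. The regret of a round is therefore at most the sum of $\overline\mu_k(s)-\phi(s)\le2\sigma\sqrt{2\Lambda/n_k(s)}$ over the occupied cells.

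For a processed block $Q$, let $y_k$ count the agent visits to $Q$ before round $k$. Then $n_k(s)\ge y_k$ for $s\in Q$. Step 1 ensures $y_k\ge I$, so $y_{k+1}\le2y_k$ and

$$\frac{y_{k+1}-y_k}{\sqrt{y_k}}\le3\big(\sqrt{y_{k+1}}-\sqrt{y_k}\big).$$

Summing over rounds and applying the Cauchy–Schwarz inequality over blocks bounds the regret of Step 4 by $6\sigma\sqrt{2\Lambda qIK}$. Together with (4) and $\mathrm{Reg}_K\le IK$, this proves the lemma. □

We can now combine the three lemmas.

**Theorem 1.** *Under Assumptions 1–2, every $\kappa$-round footprint satisfies*

$$\Psi(\iota)\lesssim\mathsf R^\star\lesssim\Lambda\,\Psi(\iota).$$

**Proof.** The upper bound is Lemma 3. For the lower bound, apply Lemma 1 to the fence of Proposition 1(ii), and take the largest of this bound and the two bounds of Lemma 2. □

**Remark 2.** As in [2], a path may use any step that the sensor can see, so $\Phi_\epsilon$ grows with $\mathcal B$. A smaller footprint can thus have smaller minimax regret, although discarding measurements never helps on a fixed class of fields. The factor $\iota$ is the cost of using the sensor's entire reach. Indeed, if steps are restricted to $(1-\eta)P$, then any cell of a block of diameter $\eta\rho$ sees every admissible step from that block. In that case $\mathcal O(N/(\eta r)^d)$ viewpoints suffice.

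## 5. Evaluation for Specific Sensors

### 5.1. Irredundance and Short Lattice Vectors

We say that a nonzero $v\in\mathbb Z^d$ *fits* if every point of $P$ lies on a translate of the segment $[0,v]$ contained in $P$. Define

$$\lambda=\min\{\|v\|:v\in\mathbb Z^d\setminus\{0\}\text{ does not fit}\},\qquad\text{so that }1\le\lambda\le2r+1.$$

In the plane, the length of the chords of $P$ parallel to $v$ is a concave function of their offset. Hence $v$ fits exactly when both supporting lines parallel to $v$ meet $P$ in segments at least as long as $v$.

The next proof represents $(a,x_a)$ by its midpoint, as in Minty's parametrization of monotone relations [21].

**Proposition 2.** *Under Assumption 1, every $\kappa$-round footprint satisfies $\iota\lesssim(r/\lambda)^{d-1}$. If $d=2$, then $\iota\asymp r/\lambda$.*

**Proof.** Take $A$ as in (2). Since $\lambda\le3r$, we may assume $|A|\ge2$. Let $b_0$ be one of the vectors $b_a$, and put $y_a=(a+x_a)/2$. For distinct $a,a'\in A$, set $z=y_a-y_{a'}$ and $c=(b_a+b_{a'})/2\in P$. Then

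$$c+z=x_a-a'\notin P,\qquad c-z=x_{a'}-a\notin P.\tag{5}$$

Any translate of $[0,2z]$ through $c$ contains one of $c\pm z$. The nonzero lattice vector $2z$ therefore does not fit. Together with (2), this gives

$$\lambda/2\le\|z\|\le3\rho/8,\qquad\|c-b_0\|\le\rho/4.$$

Since $\|c+z\|>\rho$, we also have $\|b_0\|>3\rho/8$.

Choose a coordinate in which $b_0$ has the largest absolute value. Let $\Pi$ be the projection along $b_0$ onto the hyperplane where this coordinate vanishes. Then $z=\Pi z-tb_0$ with $|t|<1$, and $\|\Pi z\|\le2\|z\|\le\rho$. Exchanging $a$ and $a'$ if necessary, assume $t\ge0$. If $t>0$, then

$$c+z=(1-t)c+t\big(c-b_0+\Pi z/t\big).$$

By (5) and convexity, the last bracket lies outside $P$ and so has norm greater than $\rho$. Hence $\|\Pi z\|\ge3t\rho/4$, which also holds for $t=0$. It follows that

$$\frac\lambda2\le\|z\|\le\|\Pi z\|+tr\le\frac7{3\kappa}\|\Pi z\|.$$

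The points $\Pi y_a$ are thus $\kappa\lambda/5$-separated, and they form a set of diameter at most $\kappa r$ in dimension $d-1$. Comparing volumes gives $|A|\le(1+5r/\lambda)^{d-1}$, which proves the upper bound.

Now let $d=2$, and let $v$ be a vector with $\|v\|=\lambda$ that does not fit. Some supporting line parallel to $v$ meets $P$ in a face shorter than $v$. A vertex $b\in\mathcal B$ of this face satisfies $b+jv\notin P$ for all integers $j\ne0$. The set $\{jv:|j|\le r/\lambda\}$ is therefore irredundant, with private cells $jv+b$. It has at least $r/\lambda$ elements. □

### 5.2. Cubes and Optimal Footprints

**Theorem 2.** *Under Assumptions 1–2, the following statements hold.*

*(i) For the lattice points of the cube $[-r,r]^d$, and for those of the centered Euclidean ball of integer radius $r$, we have $\iota\asymp r^{d-1}$.*

*(ii) Every footprint of range $r$, convex or not, satisfies $\mathsf R^\star\gtrsim\Psi(r^{d(d-1)/(d+1)})$.*

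*(iii) For every $r$, some footprint of range $r$ satisfies $\mathsf R^\star\lesssim\Lambda\,\Psi(r^{d(d-1)/(d+1)})$.*

**Proof.** (i) The upper bound follows from Proposition 2 and $\lambda\ge1$. For the lower bound, let $u(z)=z_1+\dots+z_d$ for the cube and $u(z)=z_d$ for the ball. In both cases $u$ has a unique maximizer $b$ on $\mathcal B$. The lattice points $a\in[-r,r]^d$ with $u(a)=0$ then have private cells $a+b$, and there are $\gtrsim r^{d-1}$ of them.

(ii) Combine Proposition 1(i) with Lemmas 1 and 2.

(iii) Put $r_t=t(t+1)(2t+1)^{d-1}$, and let $t\ge0$ be the largest integer with $r_t\le r$. Define the zonotope

$$P=[-(r-r_t),r-r_t]^d+\sum_{v\in\mathbb Z^d,\ \|v\|\le t}[-v,v],\qquad\mathcal B=P\cap\mathbb Z^d.$$

Its vertices are lattice points, so it is the hull of $\mathcal B$. Since $\sum_{\|v\|\le t}|v_1|=r_t$, its range is $r$. It is invariant under permutations and reflections of coordinates, so it contains all the points $\pm re_j$. Hence $\mathcal B$ is $1/d$-round.

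Every nonzero $v$ with $\|v\|\le t$ fits, because $[-v,v]$ is a summand of $P$. As $r<r_{t+1}$, we obtain $\lambda\ge t+1\gtrsim r^{1/(d+1)}$. Proposition 2 gives $\iota\lesssim r^{d(d-1)/(d+1)}$, and Theorem 1 applies. □

### 5.3. Discs of Real Radius

Integer radii turn out to be exceptional. To show this, we use the inequality of Montgomery and Vaughan [22]. If finitely many real frequencies $\nu$ are separated by at least $1/X$, then

$$\int_X^{2X}\Big|\sum_\nu c_\nu e^{2\pi i\nu\xi}\Big|^2d\xi\le2X\sum_\nu|c_\nu|^2.\tag{6}$$

**Theorem 3.** *Let $\mathcal B=\{z\in\mathbb Z^2:z_1^2+z_2^2\le\xi^2\}$, so that $r=\lfloor\xi\rfloor$. For large $X$, and for all $\xi\in[X,2X]$ outside a set of measure $\mathcal O(X/\log^4X)$,*

$$r^{4/5}/\log r\lesssim\iota\lesssim r^{4/5}\log r.$$

**Proof.** By Proposition 2, it suffices to prove $X^{1/5}/(2\log X)\le\lambda\le2X^{1/5}\log X$. Lengths in this proof are Euclidean, and $\{\cdot\}$ denotes the fractional part.

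Let $v$ be a primitive lattice vector of length $\sqrt n$. The lattice lines parallel to $v$ are $1/\sqrt n$ apart, and each carries lattice points at spacing $\sqrt n$. An outermost such line meeting the disc lies at depth $\eta=\{\xi\sqrt n\}/\sqrt n$. Its chord has length $\ell=2\sqrt{\eta(2\xi-\eta)}$, so

$$4X\eta\le\ell^2\le16X\eta.\tag{7}$$

If $\ell\ge\sqrt n$, the chord contains a lattice point. In that case both faces of $P$ parallel to $v$ have length between $\ell-2\sqrt n$ and $\ell$.

*Lower bound on $\lambda$.* Put $L=X^{1/5}/\log X$. For each positive integer $n\le L^2$, the radii with $\{\xi\sqrt n\}<3L^3/X$ have measure at most $9L^3$. Their union has measure at most $9X/\log^5X$. For all other radii, (7) gives $\ell\ge3L$ whenever $n\le L^2$. Every nonzero lattice vector of length at most $L$ then fits, so $\lambda\ge L/2$.

*Upper bound on $\lambda$.* Now put $L=X^{1/5}\log X$. Let $\mathcal P$ be the set of primes $n\equiv1\pmod4$ in $[L^2/32,L^2/8]$. Each is the squared length of a primitive vector. The prime number theorem for arithmetic progressions gives $|\mathcal P|\gtrsim L^2/\log X$. For $n\in\mathcal P$, the interval

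$$J_n=\Big[\frac{\sqrt nL^2}{32X},\ \frac{\sqrt nL^2}{16X}\Big]\subset(0,1)$$

has length at least $\theta=L^3/(200X)$. If $\{\xi\sqrt n\}\in J_n$, then (7) gives $\sqrt n\le\ell\le L$. The first multiple of $v$ longer than $L$ then does not fit, so $\lambda\le2L$. Call $\xi$ *bad* if $\{\xi\sqrt n\}\notin J_n$ for every $n\in\mathcal P$. It remains to bound the measure of the bad radii.

Let $\psi_n$ be a $1$-periodic symmetric tent function with base $\theta$ and mean $1$, supported in $J_n$ modulo $1$. Its Fourier coefficients satisfy

$$|\widehat\psi_n(h)|\le(h\theta)^{-2}\quad(h\ne0),\qquad\sum_h|\widehat\psi_n(h)|^2=\frac4{3\theta}.$$

With $H=\lfloor X/L\rfloor$, the terms with $|h|>H$ have total absolute value at most $2/(H\theta^2)=\mathcal O(\log^{-5}X)$. This is at most $1/2$ for large $X$. At a bad radius every $\psi_n(\xi\sqrt n)$ vanishes, and therefore

$$Y(\xi)=\sum_{n\in\mathcal P}\ \sum_{0<|h|\le H}\widehat\psi_n(h)\,e^{2\pi ih\sqrt n\,\xi}\qquad\text{satisfies}\qquad|Y(\xi)|\ge|\mathcal P|/2.$$

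Frequencies with the same $n$ are at least $1$ apart. For distinct primes $n,n'$, the integer $h^2n-h'^2n'$ is nonzero, so

$$|h\sqrt n-h'\sqrt{n'}|\ge\frac1{|h|\sqrt n+|h'|\sqrt{n'}}\ge\frac1{HL}\ge\frac1X.$$

By (6), $\int_X^{2X}|Y|^2\lesssim X|\mathcal P|/\theta$. Chebyshev's inequality now bounds the measure of the bad radii by $\mathcal O\big(X/(|\mathcal P|\theta)\big)=\mathcal O(X/\log^4X)$. □

Table 1 collects the planar cases. In all of them, the independence number of the observation graph has order $N/r^2$.

**Table 1.** Order of the coefficient $\iota N/r^2$ of $\sigma^2/\epsilon^2$ in $\Psi(\iota)$.

| Footprint of range $r$ | Coefficient |
|---|---|
| Square, as in [2] | $N/r$ |
| Disc of integer radius | $N/r$ |
| Disc, most real radii | $N/r^{6/5}$, up to a factor $\log r$ |
| Zonotope of Theorem 2, optimal among all shapes | $N/r^{4/3}$ |

## 6. Conclusion

We have determined the minimax regret of safe source seeking up to a logarithmic factor, for round footprints, a common threshold and a known margin, under Assumptions 1–2. The contributions are: (i) a lower bound showing that the cost of safety is governed by irredundance; (ii) an algorithm that matches this bound; and (iii) estimates of irredundance that give the optimal range exponent $2d/(d+1)$. The lower bounds also apply to the more general model of [2], which contains ours. The exact logarithmic factor, and matching upper bounds for unequal thresholds or an unknown margin, are not settled here.
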